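\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\low}{low}

\begin{document}

\title{Polylogarithmic Time per Query for the Online $k$-server Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polylogarithmic Time for the $k$-server Problem on Trees}
\institute{}
\maketitle

\begin{abstract}
We study the running time of Chrobak and Larmore's $k$-competitive algorithm for the $k$-server problem on an unweighted tree with $n$ nodes. The fastest implementation known to us, by Khadiev and Yagafarov, spends $O(k\log k)$ time on a query. We give a deterministic word RAM implementation that spends $O(\log^2 k)$ time on a query in the worst case, after $O(n+k\log k)$ preprocessing. It stores the exact configuration of the Chrobak--Larmore algorithm implicitly and outputs one server move per query. These moves cost no more in total than those of the simulated algorithm, so the optimal competitive ratio $k$ is preserved. If all moves of the simulated algorithm must be written out, we achieve the optimal $O(k)$ time per query after $O(n+k)$ preprocessing. Finally, a deterministic implementation that reports the distance from each query to the nearest simulated server, as ours does, needs $\Omega(\log k)$ time per query in the cell-probe model with cells of logarithmic size.

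\keywords{online algorithms \and $k$-server problem on trees \and time complexity \and top trees}
\end{abstract}

\section{Introduction}\label{sec:intro}
An online algorithm has to answer each piece of its input before it sees the next one. Its quality is usually measured by the competitive ratio \cite{st85}, which compares its cost with the offline optimum and ignores the computation behind each answer. Once the best ratio for a problem is known, it is natural to ask how quickly that ratio can be achieved. This paper studies the question for the $k$-server problem on trees. Here $k$ servers stand at nodes of a tree with $n$ nodes, each query is a node that some server must visit, and the cost is the total distance travelled.

No deterministic algorithm has a ratio below $k$ on a metric space with more than $k$ points \cite{mms90}. On trees, the ratio $k$ is achieved by the algorithm of Chrobak and Larmore \cite{cl91}, also known as Double Coverage (DC). Coester, Koutsoupias and Zbysi\'nski \cite{ckz26} recently showed that the work function algorithm achieves it on every metric space, and Coester and Cosson \cite{cc26} studied randomized algorithms that run in polynomial time. We consider deterministic algorithms on trees.

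A direct simulation of DC needs $O(n)$ time per query. Kapralov et al.\ \cite{kkmsy22} reduced this to $O(k^2+k\log n)$, with $O(n\log n)$ preprocessing. Khadiev and Yagafarov obtained $O(k\log^2 n)$ in \cite{ky22} and then $O(k\log k)$ in \cite{ky24}, both with $O(n)$ preprocessing. The last bound is the best that we know of, and \cite{ky24} asks whether $O(k)$ is possible.

One query can make DC move all $k$ servers, so an implementation that writes out these moves cannot beat linear time. However, serving a query only requires naming one server. We prove the following results.
\begin{itemize}
\item After $O(n+k\log k)$ preprocessing, a query can be processed in $O(\log^2k)$ worst-case time (Theorems \ref{th:preproc} and \ref{th:query}). The algorithm keeps the configuration of DC implicitly and moves one server per query. Its total cost never exceeds that of DC, so it is $k$-competitive. The term $k\log k$ in the preprocessing equals the time bound of \cite{ky24} for a single query.
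\item All moves of DC can be written out in $O(k)$ worst-case time per query, after $O(n+k)$ preprocessing (Theorem \ref{th:explicit}). This answers the question of \cite{ky24}.
\item The first algorithm also reports the distance from the query to the nearest server of DC. Every deterministic algorithm that does so needs $\Omega(\log k)$ amortized time per query in the cell-probe model with cells of logarithmic size (Theorem \ref{th:lower}).
\end{itemize}

The main idea is a change of coordinates. We describe the $k$ servers as the boundaries of an additively weighted Voronoi diagram of $k+1$ sites, and we encode the weights by suitable keys. In these coordinates a query changes only one site and its key, however many servers move. We then store the sites in a top tree.

We use several known tools. The virtual tree comes from \cite{ky24}, and top trees are due to Alstrup et al.\ \cite{ahlt05}. Encoding chips by an orientation of the edges, and moving them by reversing paths and cuts, is standard in the theory of chip-firing \cite{bn07,b17}. Lemma \ref{lm:join} adapts the bridge search of Overmars and van Leeuwen \cite{ovl81}. Following DC lazily through a minimum-cost matching appears in the work of Cohen et al.\ \cite{cefj19}, who also use additive weights, as prices on the servers. The lower bound applies the information transfer method of P\u{a}tra\c{s}cu and Demaine \cite{pd06}.

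\section{Preliminaries}\label{sec:prelims}
We assume $k\geq2$. Upper bounds are deterministic and hold in the worst case on a word RAM with words of $\Theta(\log(n+k))$ bits. The bracket $[\cdot]$ is $1$ if the condition inside holds and $0$ otherwise.

\subsection{Online Algorithms}
An input of an {\bf online minimization problem} is a sequence $I=(x_1,\dots,x_M)$ of queries. A {\bf deterministic online algorithm} produces its $i$-th answer from $x_1,\dots,x_i$ alone. It is {\bf $c$-competitive} if its cost on every input $I$ is at most $c\cdot \mathrm{Opt}(I)+\alpha$, where $\mathrm{Opt}(I)$ is the least cost of a solution for $I$ and $\alpha$ does not depend on $I$.

\subsection{Rooted Trees}
Let $T=(V,E)$ be a tree with $n$ nodes, root $1$ and edges of length one. For an edge $(u,v)$, let $T_{uv}$ be the set of nodes that stay connected to $v$ when this edge is removed. For a multiset $Y$ of nodes, $Y(x)$ is the multiplicity of a node $x$, and $Y(U)$ is the number of elements in a set $U\subseteq V$. We write
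\[D_Y(x)=\sum_{y\in Y}\dist(x,y).\]

{\bf Lowest Common Ancestor (LCA) and Level Ancestor (LA).}
The node $\textsc{LCA}(u,v)$ is the deepest common ancestor of $u$ and $v$. The node $\textsc{LA}(v,d)$ is the ancestor of $v$ at depth $d$.

\begin{lemma}[\cite{bf00,bf04}]\label{lm:lca}
After $O(n)$ preprocessing, \textsc{LCA} and \textsc{LA} take $O(1)$ time.
\end{lemma}
With the depths stored, $\dist(u,v)$ takes $O(1)$ time as well.

{\bf Virtual Tree.}
The virtual tree of a set $Y\subseteq V$ has the node set $\{\textsc{LCA}(u,v):u,v\in Y\}$, of size at most $2|Y|$ \cite{ky24}. Each node is joined to its nearest proper ancestor in this set, if there is one. The edges stand for edge-disjoint paths of $T$ and have the lengths of these paths, so distances are the same as in $T$.

{\bf Top Trees.}
Consider a tree in which at most one node is \emph{exposed}. A \emph{boundary node} of a connected subgraph $C$ is a node of $C$ that is exposed or is incident to an edge outside $C$. A \emph{cluster} is a connected subgraph with at least one edge and at most two boundary nodes. A \emph{top tree} is a binary tree of clusters whose root is the whole tree and whose leaves are the edges. Every non-leaf cluster $C$ is the union of its children $A$ and $B$, which share exactly one node $z$. The boundary nodes of $A$ are therefore $z$ and those boundary nodes of $C$ that lie in $A$.

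\begin{lemma}[{\cite[Theorem 1 and Section 2.1]{ahlt05}}]\label{lm:top}
For a forest with at most $s$ nodes, top trees of height $O(\log s)$ can be maintained in $O(s)$ space under inserting an edge (link), deleting an edge (cut) and making a given node the exposed node of its tree. An operation takes $O(\log s)$ time. It discards $O(\log s)$ clusters and forms $O(\log s)$ new ones bottom-up. All other clusters keep their edges, boundary nodes and descendants.
\end{lemma}

\subsection{$k$-server Problem on Trees}
The tree $T$ and the initial positions of $k$ numbered servers are known in advance. A \emph{configuration} is the multiset of the positions of the servers. When a query $q\in V$ arrives, the algorithm moves servers so that at least one of them is at $q$. It pays the total length of all moves.

\section{Algorithm}\label{sec:algorithm}
We first recall DC, which is $k$-competitive \cite{cl91}. Let $q$ be the query. A server is \emph{active} if it has the smallest number among the servers at its node, and no other node of its path to $q$ holds a server. In one \emph{phase}, all active servers cross one edge towards $q$. Phases are performed as long as $q$ holds no server. The \emph{service distance} of the query is the distance from $q$ to the nearest server when the query arrives. Some nearest server is always active, so the service distance equals the number of phases.

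Section \ref{sec:sites} rewrites DC in terms of sites, and Section \ref{sec:lazy} explains which server we move. Section \ref{sec:ds} builds the data structure, which Sections \ref{sec:preproc} and \ref{sec:query} use for preprocessing and for queries. Section \ref{sec:explicit} gives the explicit implementation.

\subsection{Sites and Keys}\label{sec:sites}
A \emph{height function} is a map $\phi:V\to\mathbb{Z}$ with $|\phi(u)-\phi(v)|=1$ for every edge $(u,v)$. Let $\down_\phi(x)$ be the number of neighbors of $x$ that are lower than $x$. Let $P=(p_0,\dots,p_k)$ be a list of $k+1$ nodes, not necessarily distinct. We call them \emph{sites} and also treat $P$ as a multiset. The pair $(P,\phi)$ \emph{represents} a configuration $S$ if
\begin{equation}\label{eq:rep}
S(x)=P(x)+\down_\phi(x)-1\qquad\text{for all }x\in V.
\end{equation}
The \emph{weight} of site $i$ is $w_i=\phi(p_i)$. Every configuration has a representation: take $p_0=1$, put the other sites at the servers, and let $\phi(x)=\dist(1,x)$.

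\begin{lemma}\label{lm:voronoi}
If $(P,\phi)$ represents $S$, then
\begin{enumerate}
\item[(i)] $\phi(x)=\min_i\left(w_i+\dist(p_i,x)\right)$ for every node $x$;
\item[(ii)] $S(T_{uv})=P(T_{uv})-[\phi(v)<\phi(u)]$ for every edge $(u,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The height changes by one along an edge, so $\phi(x)\leq w_i+\dist(p_i,x)$ for all $i$. Walk downhill from $x$ until a node $y$ with $\down_\phi(y)=0$ is reached. Then $\phi(x)=\phi(y)+\dist(y,x)$, and $y$ holds a site because $P(y)=S(y)+1\geq1$.

(ii) Sum (\ref{eq:rep}) over $T_{uv}$. Each of the $|T_{uv}|-1$ edges inside this set contributes one to the sum of $\down_\phi$. The edge $(u,v)$ contributes $1-[\phi(v)<\phi(u)]$. \qed
\end{proof}

By part (i), the sites and their weights determine $\phi$, and hence $S$. We simulate a query in two steps. The first one brings a site to the query without changing the configuration.

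\begin{lemma}\label{lm:exchange}
Let $(P,\phi)$ represent $S$, and let $j$ minimize $w_j+\dist(p_j,q)$. Obtain $P'$ from $P$ by moving site $j$ to $q$, and put
\[\phi'(x)=\phi(x)+\dist(x,q)-\dist(x,p_j).\]
Then $(P',\phi')$ represents $S$, and $\phi'(q)=w_j$.
\end{lemma}
\begin{proof}
Assume $p_j\neq q$, as otherwise nothing changes. By Lemma \ref{lm:voronoi}(i), $\phi(q)=w_j+\dist(p_j,q)$. Hence $\phi'(q)=w_j$, and $\phi$ rises on every edge of the path from $p_j$ to $q$. The function $\phi'-\phi$ falls by $2$ on every edge of this path and is constant on every other edge. So $\phi'$ is a height function in which exactly the slopes on this path are reversed. The number of lower neighbors grows by one at $p_j$, drops by one at $q$, and is unchanged elsewhere. In (\ref{eq:rep}) this cancels the move of the site. \qed
\end{proof}

The second step performs all phases of DC by raising one weight.

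\begin{lemma}\label{lm:raise}
Let $(P,\phi)$ represent $S$, and let $p_j=q$. Let $l\neq j$ minimize $w_l+\dist(p_l,q)$. The configuration that DC reaches from $S$ on the query $q$ has a representation with the same sites and the same weights, except that $w_j$ becomes
\[w_j'=w_l+\dist(p_l,q).\]
The service distance is $(w'_j-w_j)/2$.
\end{lemma}
\begin{proof}
Suppose that $S(q)=0$, and consider one phase. Let $U$ be the connected component of $q$ among the nodes without servers. By (\ref{eq:rep}), $P(x)+\down_\phi(x)=1$ for $x\in U$. Thus $j$ is the only site at $q$, and all neighbors of $q$ are higher than $q$. Now use induction on the distance from $q$. For $x\in U\setminus\{q\}$, the neighbor towards $q$ is lower than $x$. Hence $x$ holds no site, and all its other neighbors are higher than $x$.

So $j$ is the only site in $U$, and $\phi(y)=\phi(x)+1$ for every edge $(x,y)$ with $x\in U$, $y\notin U$. The phase moves exactly one server from $y$ to $x$ across each such edge, and moves no other server. Add $2$ to $\phi$ on $U$. The result is a height function in which exactly these edges are reversed. Each reversal raises $\down_\phi(x)$ by one and lowers $\down_\phi(y)$ by one. Therefore (\ref{eq:rep}) holds after the phase. The weight $w_j$ has grown by $2$, and the other weights have not changed.

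Repeat this for all phases, and let $\phi'$ be the final height function. Now $q$ holds a server. By (\ref{eq:rep}), either a second site lies at $q$, or $q$ has a lower neighbor. In the latter case a downhill walk from $q$ ends at a site outside $q$. In both cases $\phi'(q)=w_i+\dist(p_i,q)$ for some $i\neq j$. By Lemma \ref{lm:voronoi}(i), no index gives a smaller value, so $\phi'(q)=w_l+\dist(p_l,q)$. Each phase added $2$ to the height of $q$, which gives the service distance. \qed
\end{proof}

The first step may change the weights of all other sites. To avoid this, we store the \emph{keys}
\[c_i=w_i-D_P(p_i).\]
In Lemma \ref{lm:exchange} we have $\phi'-D_{P'}=\phi-D_P$, so the keys of the sites $i\neq j$ do not change. Lemma \ref{lm:raise} does not change them either. We obtain the following.

\begin{corollary}\label{cor:one}
Simulating a query by Lemmas \ref{lm:exchange} and \ref{lm:raise} changes neither the position nor the key of any site other than $j$.
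\end{corollary}

\subsection{Moving a Server}\label{sec:lazy}
We only simulate the servers of DC. The servers that we actually move are called \emph{real}, and $R$ is their configuration. Initially both configurations coincide.

Suppose that the query $q$ has just been simulated, with indices $j$ and $l$ as in Lemma \ref{lm:raise}. Give \emph{charge} $+1$ to each real server, charge $0$ to the sites $j$ and $l$, and charge $-1$ to the other $k-1$ sites. The total charge is $1$. For an edge $e$, let $\mu(e)$ be the total charge on the side of $e$ that does not contain $q$. The edge is \emph{good} if $\mu(e)\geq1$ and \emph{bad} otherwise. A real server is \emph{eligible} if all edges of its path to $q$ are good.

\begin{lemma}\label{lm:lazy}
An eligible server exists. If each query is served by moving only an eligible server, then after every query the total cost is at most that of DC.
\end{lemma}
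\begin{proof}
Walk away from $q$ along good edges for as long as possible. The last node and the branches beyond it have total charge at least $1$, while each of these branches has charge at most $0$. So the last node holds a real server, which is eligible.

Let $S$ be the configuration of DC, and put
\[\Phi=\sum_{(u,v)\in E}|R(T_{uv})-S(T_{uv})|.\]
Since $|R|=|S|$, a term does not depend on the direction in which its edge is written. Initially $\Phi=0$. When a server of DC crosses an edge, $\Phi$ grows by at most one.

Let $(P,\phi)$ be the representation of $S$ after DC has served $q$. Consider an edge $e=(u,v)$ with $q\notin T_{uv}$. As $\phi(q)=w_l+\dist(p_l,q)$, the path from $q$ to $p_l$ goes downhill. So $p_l\in T_{uv}$ implies $\phi(v)<\phi(u)$. Lemma \ref{lm:voronoi}(ii) and $p_j=q$ give
\[R(T_{uv})-S(T_{uv})\geq R(T_{uv})-P(T_{uv})+[p_l\in T_{uv}]=\mu(e).\]
Hence each edge that an eligible server crosses on its way to $q$ lowers $\Phi$ by one. The claim follows because $\Phi\geq0$. \qed
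\end{proof}

\subsection{Data Structure}\label{sec:ds}
We store $2k+2$ \emph{tokens}: the sites, the real servers, and a \emph{probe} with position $p_{k+1}$. Every token has a position in $V$ and a charge. The sites and the probe are called \emph{items}; there are $N=k+2$ of them. An item $i$ also has a key $c_i\in\mathbb{Z}\cup\{\infty\}$ and a \emph{score}
\[c_i+\sum_{h=0}^{k+1}\dist(p_i,p_h).\]
The probe always has key $\infty$ and charge $0$. When it stands at $x$, the score of site $i$ is $w_i+\dist(p_i,x)$, the quantity minimized in Section \ref{sec:sites}. We need four operations:
\begin{itemize}
\item an \emph{update} changes the position, key or charge of one token;
\item $\textsc{Best}()$ returns an item of minimum score together with that score;
\item $\textsc{Sum}()$ returns $D_P(x)$, where $x$ is the position of the probe;
\item $\textsc{Eligible}()$ returns an eligible server, provided that the probe is at $q$ and the charges are those of Section \ref{sec:lazy}.
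\end{itemize}

\subsubsection{Virtual Tree}
Let $H$ be the virtual tree of the root and the positions of all tokens. Let $H^+$ be $H$ with one new leaf for each token, attached to the position of the token by an edge of length zero. Both trees have $O(k)$ nodes.

\begin{lemma}\label{lm:virtual}
Adding or removing a token changes $H^+$ by $O(1)$ links and cuts, which can be found in $O(\log k)$ time.
\end{lemma}
\begin{proof}
Keep the node set $W$ of $H$ in a balanced search tree, ordered by the DFS entry times in $T$. Suppose that a token is added at $x$. If $x\in W$, we only attach its leaf. Otherwise compute the LCA of $x$ with its predecessor in $W$ and with its successor, if there is one. Let $y$ be the deeper result. Subtrees of $T$ are intervals of the DFS order, so $y$ is the lowest ancestor of $x$ whose subtree meets $W$. The new node set is $W\cup\{x,y\}$.

If $y\notin W$, let $v$ be its successor in $W$. Since $W$ is closed under LCA, $v$ is an ancestor of all nodes of $W$ below $y$. We subdivide the edge from $v$ to its parent at $y$. Then we attach $x$ to $y$ if $x\neq y$, and attach the leaf of the token to $x$.

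A node belongs in $H$ exactly if it is the root, holds a token, or has at least two children in $H$. Suppose that the removal of a token leaves a node with none of these properties. If the node has one child, we replace its two edges by one. If it has none, we delete it, and then its parent may need such a replacement. No other node is affected. \qed
\end{proof}

We keep a top tree of $H^+$. Cuts are done before links, so every intermediate forest is a subforest of the old or the new tree, and its distances agree with those of $T$. A token \emph{belongs} to a cluster if its edge of length zero does.

\subsubsection{Finding the Best Site}
Each cluster $C$ has two \emph{ports} $a_C$ and $b_C$, which are its boundary nodes. They coincide if there is only one boundary node. If there is none, both ports are the common node of the children, or one fixed endpoint if $C$ is an edge. Let $I(C)$ be the set of items of $C$, and let $m_C=|I(C)|$. For a port $y$, let $\Sigma_C(y)=\sum_{h\in I(C)}\dist(y,p_h)$.

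An item outside $C$ is reached from $C$ through a port. So the order of the scores inside $C$ depends on the outside only through the number $t$ of outside items reached through $a_C$. For $i\in I(C)$ and an integer $t\in[0,N-m_C]$, define
\begin{align*}
\ell^C_i(t)&=c_i+\sum_{h\in I(C)}\dist(p_i,p_h)+t\dist(p_i,a_C)+(N-m_C-t)\dist(p_i,b_C),\\
F_C(t)&=\min_{i\in I(C)}\ell^C_i(t).
\end{align*}
The minimum of the empty set is $\infty$. If $C$ is the whole tree $H^+$, then $\ell^C_i(0)$ is the score of item $i$.

\begin{lemma}\label{lm:child}
Let $C$ have ports $a,b$, and let its children share the node $z$.
\begin{enumerate}
\item[(i)] For each child $A$ there are affine functions $\sigma$ and $\beta$ such that $\ell^C_i(t)=\ell^A_i(\sigma(t))+\beta(t)$ for all $i\in I(A)$. The function $\sigma$ has slope $-1$, $0$ or $1$ and maps the domain of $F_C$ into that of $F_A$. Both are computable in $O(1)$ time from the values $m$ and $\Sigma$ of the children.
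\item[(ii)] Let $\lambda=\dist(z,a)-\dist(z,b)$. The children can be named $A$ and $B$ so that
\[f(t)=\min_{i\in I(A)}\ell^C_i(t)-\lambda t\quad\text{and}\quad g(t)=\min_{i\in I(B)}\ell^C_i(t)-\lambda t\]
are non-increasing and non-decreasing, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $B$ be the other child. For $y\in\{a,b\}$, put $\hat y=y$ if $y\in A$ and $\hat y=z$ otherwise. The nodes $z,\hat a,\hat b$ are ports of $A$. A path from $A$ to $y$ passes through $\hat y$, and a path from $A$ to an item of $B$ passes through $z$. Write $t'=N-m_C-t$. Splitting the distances at these nodes gives the identity with
\begin{align*}
\sigma(t)&=m_B\,[z=a_A]+t\,[\hat a=a_A]+t'\,[\hat b=a_A],\\
\beta(t)&=\Sigma_B(z)+t\dist(\hat a,a)+t'\dist(\hat b,b).
\end{align*}
Here we use that $m_B$, $t$ and $t'$ are non-negative and sum to $N-m_A$. This also shows $0\leq\sigma(t)\leq N-m_A$.

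(ii) The slope of $\ell^C_i$ is $\dist(p_i,a)-\dist(p_i,b)$. If $a=b$, all slopes and $\lambda$ are zero. Otherwise we can name the children so that $a\in A$ and $b\in B$: if this were impossible, one child would have three distinct boundary nodes $a,b,z$. For $i\in I(A)$ the slope is then $\dist(p_i,a)-\dist(p_i,z)-\dist(z,b)\leq\lambda$. Symmetrically, it is at least $\lambda$ for $i\in I(B)$. \qed
\end{proof}

With this naming, the \emph{threshold} $\theta_C$ is the largest $t$ in the domain with $f(t)\geq g(t)$, or $-1$ if there is none. The minimum $F_C(t)$ is attained in $B$ for $t\leq\theta_C$ and in $A$ for $t>\theta_C$.

The \emph{record} of $C$ holds $m_C$, the sums $\Sigma_C$, and a flag that tells whether $C$ has an item with a finite key. For a non-leaf cluster it also holds the naming of the children, the threshold $\theta_C$, and the values $F_C(\theta_C)$ and $F_C(\theta_C+1)$ when both arguments are in the domain.

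Given the thresholds of $C$ and its descendants, a finite value $F_C(t)$ and an item attaining it can be found in $O(\log k)$ time. We compare $t$ with $\theta_C$, pass to the corresponding child by Lemma \ref{lm:child}(i), and continue down to a leaf. In particular, \textsc{Best} takes $O(\log k)$ time.

\begin{lemma}\label{lm:join}
The record of a cluster can be computed from the records of its descendants in $O(\log k)$ time.
\end{lemma}
\begin{proof}
The record of a leaf takes $O(1)$ time. Let $C$ have children $A$ and $B$. The count and the flag are immediate. For a port $y\in A$ we have $\Sigma_C(y)=\Sigma_A(y)+\Sigma_B(z)+m_B\dist(y,z)$, and symmetrically for $y\in B$. Once $\theta_C$ is known, the two values of $F_C$ are found by the descent above. If a child has no finite key, the flags determine $\theta_C$. It remains to find $\theta_C$ when $f$ and $g$ are finite.

We keep an interval $J$ of integers, initially the whole domain, such that $f\geq g$ to the left of $J$ and $f<g$ to the right of $J$. We also keep a \emph{cursor} for $f$. It consists of a cluster $K$ in the subtree of $A$ and affine functions $\sigma,\beta$, with $\sigma$ of slope $-1$, $0$ or $1$, such that
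\[f(t)=F_K(\sigma(t))+\beta(t)\qquad\text{for all }t\in J.\]
Lemma \ref{lm:child}(i) gives such a cursor with $K=A$. We keep a cursor for $g$ in the subtree of $B$ in the same way. A cursor is in one of three states.
\begin{itemize}
\item $K$ is a leaf. It has a single item, so the function can be evaluated anywhere on $J$ in $O(1)$ time.
\item $K$ is not a leaf, and the values in $\sigma(J)$ are all at most $\theta_K$ or all greater than $\theta_K$. Then the cursor can \emph{advance} to the corresponding child in $O(1)$ time, by composing with the functions of Lemma \ref{lm:child}(i).
\item Otherwise, there is an $x$ with $x,x+1\in J$ and $\{\sigma(x),\sigma(x+1)\}=\{\theta_K,\theta_K+1\}$. We call $x$ the \emph{pivot}. The record of $K$ gives $x$ and the value of the function at $x$ in $O(1)$ time. If $J$ shrinks to a non-empty interval without $x$, the cursor can advance.
\end{itemize}

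We advance a cursor whenever possible. Suppose that neither can advance and at least one is not at a leaf. Let $x_1$ and $x_2$ be the pivots for $f$ and $g$; a cursor at a leaf uses the pivot of the other cursor. We compare $f(x_1)$ with $g(x_2)$.

If $f(x_1)\geq g(x_2)$, then every $t\leq\min\{x_1,x_2\}$ satisfies
\[f(t)\geq f(x_1)\geq g(x_2)\geq g(t),\]
and we remove these $t$ from $J$. Otherwise every $t\geq\max\{x_1,x_2\}$ satisfies
\[f(t)\leq f(x_1)<g(x_2)\leq g(t),\]
and we remove those. In both cases we remove the pivot of a cursor that is not at a leaf. So either $J$ becomes empty, which determines $\theta_C$, or that cursor advances.

The height of the top tree is $O(\log k)$. Hence after $O(\log k)$ steps, $J$ is empty or both cursors are at leaves. In the latter case, a binary search on $J$ finds $\theta_C$ in $O(\log N)=O(\log k)$ time. \qed
\end{proof}

\subsubsection{Finding an Eligible Server}
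Each cluster $C$ also stores the total charge $\chi_C$ of its tokens. If $C$ has two boundary nodes, it stores a number $\low_C(u,v)$ for both orderings $(u,v)$ of them. This is the minimum, over the edges $e$ of the path from $u$ to $v$, of the charge of the tokens of $C$ that lie on the same side of $e$ as $v$. Name the children so that $u\in A$ and $v\in B$. With the convention $\low(z,z)=\infty$,
\[\chi_C=\chi_A+\chi_B,\qquad \low_C(u,v)=\min\{\low_A(u,z)+\chi_B,\ \low_B(z,v)\}.\]
So these values cost $O(1)$ time per cluster.

\begin{lemma}\label{lm:eligible}
If $q$ is exposed and the charges are those of Section \ref{sec:lazy}, an eligible server can be found in $O(\log k)$ time.
\end{lemma}
\begin{proof}
Define $\mu$ and good edges in $H^+$ as in $T$. An edge of $H$ has the same value of $\mu$ as every edge of the path of $T$ that it stands for. So it suffices to find a path of good edges in $H^+$ from $q$ to the leaf of a real server.

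We descend in the top tree. Let $C$ be the current cluster, let $u$ be its boundary node through which it is entered from $q$, and let $v$ be its other boundary node, if any. Let $\eta$ be the charge of the tokens outside $C$ whose paths to $q$ pass through $v$; put $\eta=0$ if there is no $v$. We maintain three conditions:
\begin{enumerate}
\item[(a)] all edges between $q$ and $u$ are good;
\item[(b)] $\chi_C+\eta\geq1$;
\item[(c)] $\eta\leq0$, or the path from $u$ to $v$ has a bad edge.
\end{enumerate}
They hold at the root, where $u=q$, $\eta=0$ and $\chi_C=1$. Let the children of $C$ share the node $z$.

\emph{Case $z=u$.} Name the children so that $v$, if it exists, lies in $B$. Then $u$ is the only boundary node of $A$. If $\chi_A\geq1$, go to $A$ and set $\eta=0$. Otherwise $\chi_B+\eta\geq1$, and we go to $B$ with the same $u$, $v$ and $\eta$.

\emph{Case $z\neq u$.} Let $A$ be the child that contains $u$. Its boundary nodes are $u$ and $z$, so $v$, if it exists, lies in $B$. Put $\eta'=\chi_B+\eta$. The path from $u$ to $z$ has a bad edge exactly if $\low_A(u,z)+\eta'\leq0$. If it has one, or if $\eta'\leq0$, go to $A$ with $z$ and $\eta'$ in place of $v$ and $\eta$.

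Otherwise this path is good and $\chi_B+\eta\geq1$. We go to $B$, with $z$ in place of $u$. If $v$ exists and $v\neq z$, we keep $v$ and $\eta$. Condition (c) is preserved, because a bad edge between $u$ and $v$ must lie between $z$ and $v$. If $v=z$ or there is no $v$, then $\eta\leq0$ by (c). So $\chi_B\geq1$, and we set $\eta=0$.

In all cases (a)--(c) are preserved. After $O(\log k)$ steps, $C$ is a single edge $e$. It is good, since $\mu(e)=\chi_C+\eta\geq1$. Now (c) gives $\eta\leq0$, so $\chi_C\geq1$. Hence $e$ leads to the leaf of a real server, and this server is eligible by (a). \qed
\end{proof}

\begin{lemma}\label{lm:ds}
An update, \textsc{Best}, \textsc{Sum} and \textsc{Eligible} each take $O(\log^2k)$ time.
\end{lemma}
\begin{proof}
An update removes a token and adds it again with its new attributes. By Lemma \ref{lm:virtual}, this requires $O(1)$ links and cuts. \textsc{Sum} exposes the position of the probe and reads $\Sigma$ at the root cluster. \textsc{Eligible} exposes the same node and applies Lemma \ref{lm:eligible}. \textsc{Best} was described above. The data of a cluster depend only on its tokens, edges, boundary nodes and descendants, so they stay valid until the cluster is discarded. By Lemma \ref{lm:top}, each operation forms $O(\log k)$ new clusters. By Lemma \ref{lm:join}, each of them costs $O(\log k)$ time. \qed
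\end{proof}

\subsection{Preprocessing}\label{sec:preproc}
The preprocessing has four steps.
(i) Prepare $T$ for LCA and LA, and compute the depths and DFS entry times.
(ii) Put site $0$ and the probe at the root. For $1\leq i\leq k$, put site $i$ and real server $i$ at the initial position of server $i$. Sites get charge $-1$ and real servers get charge $+1$. Build $H^+$ and the search tree of Lemma \ref{lm:virtual}.
(iii) Set $c_i=\dist(1,p_i)-D_P(p_i)$ for every site.
(iv) Build the top tree and the data of its clusters.

\begin{theorem}\label{th:preproc}
The preprocessing takes $O(n+k\log k)$ time, and the data structure uses $O(n+k)$ words.
\end{theorem}
\begin{proof}
Steps (i) and (ii) take $O(n+k)$ time, by Lemma \ref{lm:lca} and a traversal of $T$. If $v$ is a child of $u$ in $H$, and $s$ sites lie in the subtree of $v$, then
\begin{equation}\label{eq:reroot}
D_P(v)=D_P(u)+(k+1-2s)\dist(u,v).
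\end{equation}
So two traversals of $H$ give $D_P$ at all its nodes, and step (iii) takes $O(k)$ time. In step (iv), we first build the top tree by $O(k)$ links, without any cluster data. Then we compute the data of its $O(k)$ clusters bottom-up. Both parts take $O(k\log k)$ time, by Lemmas \ref{lm:top} and \ref{lm:join}. Each cluster stores $O(1)$ words. \qed
\end{proof}

\subsection{Query Processing}\label{sec:query}
A query is processed by Algorithm \ref{alg:query}.

\begin{algorithm}[ht]
\caption{$\textsc{ProcessQuery}(q)$. Returns the real server that moves to $q$ and the service distance of DC.}\label{alg:query}
\begin{algorithmic}[1]
\State move the probe to $q$
\State $(j,s)\gets\textsc{Best}()$
\State $w\gets s-\dist(p_j,q)$
\State move site $j$ to $q$ and set $c_j\gets\infty$ \Comment{Lemma \ref{lm:exchange}}
\State $(l,w')\gets\textsc{Best}()$
\State $c_j\gets w'-\textsc{Sum}()$ \Comment{Lemma \ref{lm:raise}}
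\State set the charges of sites $j$ and $l$ to $0$
\State $r\gets\textsc{Eligible}()$
\State set the charges of sites $j$ and $l$ back to $-1$
\State move the real server $r$ to $q$ \Comment{Lemma \ref{lm:lazy}}
\State \Return $(r,\ (w'-w)/2)$
\end{algorithmic}
\end{algorithm}

The algorithm never lists the servers of DC. The next lemma recovers them when they are needed.

\begin{lemma}\label{lm:list}
Given $H$ and the weights, the represented configuration can be listed in $O(k)$ time. Every server is reported together with a node or an edge of $H$ that contains it.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:voronoi}(i), one bottom-up and one top-down pass give $\phi$ on the node set $W$ of $H$. Let $(u,v)$ be an edge of $H$ of length $L$. From its path in $T$, every site is reached through $u$ or $v$. So the node of this path at distance $s$ from $u$ has height $\min\{\phi(u)+s,\ \phi(v)+L-s\}$. The highest node, the \emph{peak} of the edge, is at $s=(L+\phi(v)-\phi(u))/2$. This is an integer in $[0,L]$, and one call of \textsc{LA} finds the peak.

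Every edge of $T$ outside these paths descends towards them. Thus a node outside $W$ holds no site, and has two lower neighbors if it is a peak and one otherwise. A node of $W$ has one lower neighbor for each edge of $H$ whose peak it is. By (\ref{eq:rep}), the configuration is obtained from $P$ by adding the peak of each edge of $H$ and removing one copy of each node of $W$. \qed
\end{proof}

\begin{theorem}\label{th:query}
Algorithm \ref{alg:query} takes $O(\log^2k)$ time per query in the worst case and has the following properties.
\begin{enumerate}
\item[(i)] It serves each query by moving at most one server. On every input, its cost is at most that of DC. In particular, it is $k$-competitive.
\item[(ii)] It reports the service distance of DC for each query.
\item[(iii)] Between queries, the number of servers of DC in the subtree of a given node can be found in $O(\log^2k)$ time, and the configuration of DC can be listed in $O(k)$ time.
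\end{enumerate}
\end{theorem}
\begin{proof}
We show by induction that the stored sites and keys come from a representation of the configuration of DC. This is true after the preprocessing. Lines 1--3 find the index $j$ of Lemma \ref{lm:exchange} and $w=w_j$, which is also the weight of site $j$ after its move. The other keys remain correct by Corollary \ref{cor:one}. So after line 4, the score of each site $i\neq j$ is its new weight plus $\dist(p_i,q)$. Line 5 therefore finds the index $l$ and the weight $w'=w'_j$ of Lemma \ref{lm:raise}, and line 6 stores the corresponding key. This completes the induction and proves (ii). Property (i) follows from Lemma \ref{lm:lazy} and \cite{cl91}. The algorithm performs $O(1)$ operations of Lemma \ref{lm:ds}, which gives the running time.

For (iii), moving the probe to a node $x$ and calling \textsc{Best} and \textsc{Sum} gives $\phi(x)$ and $D_P(x)$. Do this for the given node $v\neq1$ and its parent $u$. The equality $D_P(v)-D_P(u)=k+1-2P(T_{uv})$ gives $P(T_{uv})$, and Lemma \ref{lm:voronoi}(ii) gives the number of servers. To list the configuration, recover the weights from the keys by (\ref{eq:reroot}) and apply Lemma \ref{lm:list}.

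It remains to check the word size, since keys can grow with the number of queries. The finite keys stored at any moment are values of one function $\phi-D_P$. This function changes by at most $k+2$ along an edge, so the keys differ by at most $(k+2)n$. Every finite score, weight, height or value of $F_C$, $f$ or $g$ is a current key plus a number whose absolute value is polynomial in $n+k$. Decisions and outputs depend on these quantities only through differences of two of them. So it suffices to store them modulo a sufficiently large power of two with $O(\log(n+k))$ bits. All other numbers are polynomially bounded. \qed
\end{proof}

\subsection{Moving All Servers}\label{sec:explicit}
Suppose now that the move of every numbered server of DC has to be written out. This takes $\Omega(k)$ time in the worst case: on a star with servers at $k$ distinct leaves, a query at the center moves all of them.

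We use the following part of \cite[Sections 3.2 and 3.3]{ky24}. Given the virtual tree of the server positions and $q$, with the servers listed at their nodes, two traversals compute all moves of DC in $O(k)$ time. The extra logarithmic factor in that paper comes only from building this tree and from testing whether a node holds a server.

\begin{theorem}\label{th:explicit}
After $O(n+k)$ preprocessing, the moves of all numbered servers of DC can be computed in $O(k)$ time per query in the worst case.
\end{theorem}
\begin{proof}
We perform only steps (i) and (ii) of the preprocessing. We keep $H$, the weights, and an array with the positions of the servers of DC. No top tree is needed.

On a query $q$, move the probe to $q$ by Lemma \ref{lm:virtual}. Apply Lemma \ref{lm:list} and subdivide a copy of $H$ at the peaks, at most once per edge. The resulting tree has $O(k)$ nodes, is closed under LCA, and contains $q$ and all servers. Using a table indexed by $V$, of which we touch $O(k)$ entries, we list the numbered servers at their nodes. One traversal reduces this tree to the virtual tree of the servers and $q$. The two traversals of \cite{ky24} then give the moves.

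Finally, we update the sites and the weights by Lemmas \ref{lm:exchange} and \ref{lm:raise}, which takes $O(k)$ distance computations. We update $H$ by Lemma \ref{lm:virtual}. \qed
\end{proof}

\section{Lower Bound}\label{sec:lower}
In the cell-probe model, all information kept between queries is stored in memory cells, and only reads and writes of cells are counted. The next theorem concerns algorithms with property (ii) of Theorem \ref{th:query}. It makes no claim about arbitrary $k$-competitive algorithms.

\begin{theorem}\label{th:lower}
For every $k$ there are a tree with $O(k^5)$ nodes and an initial configuration with the following property. Every deterministic algorithm that reports the service distance of DC for each query makes $\Omega(k\log k)$ cell probes on some sequence of at most $k$ queries. Here cells and addresses have $O(\log k)$ bits, and preprocessing is free.
\end{theorem}
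\begin{proof}
We may assume that $k$ is large. Let $m$ be the largest power of two with $2m\leq k$. Take a path with nodes $0,\dots,m^2$, called the spine. To each spine node $x$ attach a path of length $m^3+1$, called leg $x$. Put one server at the tip of each of the legs $m,2m,\dots,m^2$, and put the other $k-m\geq m$ servers at spine node $0$.

Let $\pi$ be the permutation of $\{0,\dots,m-1\}$ that reverses the $\log_2m$ bits of its argument. Choose $\Delta_0,\dots,\Delta_{m-1}$ independently and uniformly from $\{1,\dots,m-1\}$. In round $t=0,\dots,m-1$, we query first the tip of leg $x_t=\pi(t)m+\Delta_t$, and then the tip of leg $y_t=(\pi(t)+1)m$. All these $2m$ legs are distinct.

The first query of a round goes to an empty leg. One server leaves node $0$, blocks the others at that node, and serves the query. A server on leg $y$ is active until the moving server reaches the spine node $\min\{x_t,y\}$. So it climbs $\min\{x_t,y\}\leq m^2$ edges. In all rounds together it climbs at most $m^3$ edges. Hence it never reaches the spine and never blocks a server coming from node $0$.

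The second query goes to a leg that holds one server. This server blocks all others and returns to the tip. The service distance is therefore
\begin{equation}\label{eq:prefix}
\sum_{t'\leq t}\min\{x_{t'},y_t\}=\kappa_t+\sum_{t'\leq t,\ \pi(t')\leq\pi(t)}\Delta_{t'},
\end{equation}
where $\kappa_t$ does not depend on the random choices. So the algorithm computes partial sums, and we can argue as in \cite{pd06}.

Let $s\leq m/2$ be a power of two. Consider a block of $2s$ consecutive rounds that starts at a multiple of $2s$, with halves $I_1$ and $I_2$. Let $\Gamma$ be the set of cells that are read during $I_2$ at a moment when their last write was during $I_1$. Fix $\Delta_t$ for all $t\notin I_1$.

Given the addresses of the cells in $\Gamma$ and their contents at the end of $I_1$, we can simulate $I_2$. Indeed, any other value read during $I_2$ was either written during $I_2$ or is unchanged since the start of $I_1$. When the rounds of the block are sorted by $\pi$, they alternate between $I_1$ and $I_2$, starting with $I_1$. By (\ref{eq:prefix}), the answers in $I_2$ thus determine all prefix sums of $(\Delta_t)_{t\in I_1}$ in this order, and hence these $s$ values.

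The values have entropy $s\log_2(m-1)$, while the addresses and contents have a prefix-free encoding with $1+O(|\Gamma|\log k)$ bits. So the expectation of $|\Gamma|$ is $\Omega(s)$. Each read is counted for at most one block, the smallest one that contains both the read and the preceding write to that cell. There are $m/(2s)$ blocks for each of the $\log_2m$ values of $s$. The expected number of reads is therefore $\Omega(m\log m)=\Omega(k\log k)$, and some sequence requires at least this many. \qed
\end{proof}

\section{Conclusion}
When DC is described by $k+1$ sites with keys, a query changes a single site. This gives a $k$-competitive algorithm on trees with $O(\log^2k)$ worst-case time per query after $O(n+k\log k)$ preprocessing. It also gives an implementation that writes out all moves of DC in the optimal $O(k)$ time per query. For algorithms that report the service distance, a gap between $\Omega(\log k)$ and $O(\log^2k)$ remains, and we leave open whether $O(\log k)$ time per query can be achieved.

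\end{document}
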